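\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\T}[1]{\mathbf{T}\sem{#1}}
\newcommand{\PP}[1]{\mathbf{P}\sem{#1}}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\wrong}{\mathit{wrong}}
\newcommand{\any}{\mathit{any}}
\newcommand{\none}{\mathit{none}}
\newcommand{\lst}{\mathit{list}}
\newcommand{\some}{\mathit{some}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Get}{\mathsf{get}}
\newcommand{\Put}{\mathsf{put}}
\newcommand{\End}{\mathsf{end}}
\newcommand{\If}{\mathrel{{:}{-}}}
\newcommand{\poly}{\mathrm{poly}}

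\title{The Complexity of Semantic Typing for\\ Polymorphic Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic program is semantically well-typed if each clause respects its declared
type whenever the predicates it calls respect theirs. For regular types without
type variables this is known to be decidable. For polymorphic types, read as the
intersection of their ground instances, earlier work gives sufficient conditions.
We study the polymorphic problem for declared call and success types, in a
three-valued semantics with finitely many regular domains. We prove that semantic
typing is decidable, and 2EXPSPACE-complete, if call types are \emph{separated}:
no two summands containing type variables overlap. This covers all discriminative
types and puts no restriction on success types. The lower bound already holds for
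discriminative types with one type variable. Without separation the problem is
undecidable. This happens with a single type variable, and also when the only
overlapping sum in a call type is $\alpha+\beta$.
\end{abstract}

\section{Introduction}

Since Milner \cite{Milner}, type systems have been measured against a semantic
typing relation, which says when the meaning of a program belongs to the meaning
of a type. Barbosa, Florido and Santos Costa \cite{BFC19} gave such a relation for
logic programming. Their programs evaluate to $\true$, $\false$ or $\wrong$. Their
types have sums, recursion and parameters, and a type scheme denotes the
intersection of its ground instances. They propose typing rules as an
approximation of this relation. Here we ask whether the relation itself can be
decided.

A predicate type $\forall\alpha.\,\tau\to\mathit{bool}$ only says which calls are
safe, and it is equivalent to its instance at the type $\any$ of all terms.
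Parameters acquire content when a type also describes answers. We therefore use
\emph{directional} types $\forall\bar\alpha.\,\tau\leadsto\tau'$. In every
instance, arguments of the \emph{call type} $\tau$ do not produce $\wrong$, and
those that produce $\true$ have the \emph{success type} $\tau'$.

\begin{example}\label{ex:member}
Suppose that $\mathit{member}$ has the type
$\forall\alpha.\ \any\times\lst(\alpha)\leadsto\alpha\times\any$, and consider the
following clause, whose body is run from left to right:
\begin{verbatim}
same(X,Y) :- member(Y,[X]), X = Y.
\end{verbatim}
Let $X$ have type $\mathit{int}+\mathit{atom}$, and let unification of an integer
with an atom be a type error. The clause cannot go wrong, however
$\mathit{member}$ is implemented. Indeed, instantiating $\alpha$ with the
singleton type of the value of $X$ shows that the call succeeds only if $Y$ has
that same value.
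\end{example}

\begin{example}
A type checker which chooses one instance for the call in
Example~\ref{ex:member} learns at best that $X$ and $Y$ both have type
$\mathit{int}+\mathit{atom}$. This is not enough, since the unification is
$\wrong$ when $X$ is $1$ and $Y$ is $a$. (Rule UNF of \cite{BFC19} accepts $X=Y$
in this context, so it needs a side condition for sums that span several
domains.)
\end{example}

A type scheme thus states inclusions between sets of subterms. For instance, the
usual type of $\mathit{append}$ says that every element of the third list occurs
in one of the first two. Such properties are not regular, so the tree automata
methods used for ground types do not suffice.

\paragraph{}
For declared types and finitely many regular domains, we prove the following.
\begin{enumerate}
\item Semantic typing is decidable in doubly exponential space if the predicates
being called have separated call types (Theorem~\ref{th:upper}). Success types
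and contexts are arbitrary, and polymorphic recursion is allowed.
\item This bound is optimal, already for one clause, discriminative types and one
type variable (Theorem~\ref{th:lower}).
\item Without separation the problem is undecidable, already with one type
variable, or with the call type $\lst(\alpha+\beta)\times\any$
(Theorem~\ref{th:undec}).
\end{enumerate}
Both lower bounds use a single domain. They therefore concern ordinary
directional types over the Herbrand universe as well.

Complete checking of directional types was previously known for types without
parameters. Aiken and Lakshman \cite{AL} gave an algorithm which is complete for
discriminative types. Charatonik and Podelski \cite{CP98} showed that problem to
be EXPTIME-complete, and Charatonik \cite{Ch00} extended the result to all regular
types. The closest work on the polymorphic case is that of Drabent,
Ma{\l}uszy\'nski and Pietrzak \cite{DMP}. They read a parametric discriminative
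specification as a family of ground ones and give a sufficient condition for
correctness, pointing to the quantification over all parameter values as the
obstacle to doing better. Rychlikowski and Truderung \cite{RT} check polymorphic
directional types against a formal calculus. Prescriptive systems in the style of
Mycroft and O'Keefe \cite{MO} also define well-typing by rules. The work that
followed \cite{BFC19} treats type inference \cite{BFC21}, typed resolution
\cite{BFC22} and typed unification \cite{BFC24}. We know of no earlier decision
procedure for semantic typing with polymorphic directional types, even
discriminative ones. For functional languages, Hosoya, Frisch and Castagna
\cite{HFC} observed that quantification over ground instances interacts with
singleton types. They, and later Castagna and Xu \cite{CX}, changed the semantics
to avoid this effect. We keep the original semantics.

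Our upper bound passes through a problem about terms in which equal subterms are
shared. It is related to automata on such graphs \cite{Ch99}, to automata with
global constraints \cite{BCGJV}, and most closely to set constraints with
projections \cite{CP10}, which can also require a term to have a parent of a given
kind. In our problem the graph must be finite and some kinds of node must be
unique, and this makes it possible to count. Reading the open edges of an acyclic
graph as the tokens of a Petri net is a known idea \cite{BD}. So is matching
increments with decrements through repeated values \cite{BDMSS,DFP}. The main new
step is a normal form (Lemma~\ref{lm:hubs}) which reconciles such counting with
the equality of subterms. It lets us apply Rackoff's bound for coverability
\cite{Rackoff}. The matching lower bound starts from a theorem of Baumann,
Majumdar, Thinniyam and Zetzsche \cite{BMTZ}. All proofs are in the appendix.

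\section{A Three-Valued Semantics for Goals}

We use the semantics of \cite{BFC19}, with function symbols interpreted as
constructors. Let $\Sigma$ be a finite signature. It includes tupling symbols, so
that the arguments $\bar t$ of a call form a single term. A tuple of length one is
identified with its component. The set of values is a disjoint union of
\emph{domains},
\[
\Val=D_1+\dots+D_r ,
\]
where each $D_i$ is a regular set of ground terms, and $\Val$ is non-empty and
closed under subterms. An infinite basic domain, such as the integers, is
represented by numerals over symbols of its own. If $r=1$ and $D_1$ contains all
ground terms, we speak of the \emph{Herbrand domain}.

A \emph{state} $\sigma$ maps variables to values. An \emph{interpretation} $I$
gives each $n$-ary predicate symbol $p$ a function
$I(p):\Val^n\to\{\true,\false,\wrong\}$. Goals are given by
\[
G ::= \true \mid t_1=t_2 \mid p(\bar t) \mid \neg G \mid G\wedge G \mid G\vee G
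\mid G\rhd G ,
\]
and their value $\sem{G}_{I,\sigma}$ is defined as follows.
\begin{itemize}
\item If $t_1\sigma$ and $t_2\sigma$ lie in the same domain, then $t_1=t_2$ is
$\true$ when they are equal and $\false$ when they are not. Otherwise it is
$\wrong$.
\item If $\bar t\sigma\in\Val^n$, then $p(\bar t)$ has the value
$I(p)(\bar t\sigma)$. Otherwise it is $\wrong$.
\item The connectives $\neg,\wedge,\vee$ are those of weak Kleene logic. They
return $\wrong$ if some argument is $\wrong$, and are classical otherwise.
\item The goal $G_1\rhd G_2$ has the value of $G_2$ if $G_1$ is $\true$, and the
value of $G_1$ otherwise.
\end{itemize}
The last connective is added to model left-to-right execution.

\section{Types}

A \emph{type} is a node of a finite graph in which every node is one of the
following:
\begin{itemize}
\item a type variable $\alpha$;
\item a constructor type $f(\tau_1,\dots,\tau_m)$, with $f\in\Sigma$ of arity $m$;
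\item a sum $\tau_1+\dots+\tau_m$, with $m\geq0$.
\end{itemize}
Cycles express recursive types, and every cycle must pass through a constructor
type. Products are the constructor types of the tupling symbols. A type is
\emph{ground} if no type variable is reachable from it. Ground types describe
exactly the regular sets of terms, and the domains are given in this form. We
write $\any$ for the type of all ground terms and $\none$ for the empty sum. We
also use the recursive types
\[
\lst(\tau)=[\,]+[\tau\mid\lst(\tau)],\qquad
\some(\tau)=[\tau\mid\any]+[\any\mid\some(\tau)] .
\]

A \emph{valuation} $\theta$ maps type variables to sets of ground terms.
Valuations are ordered by pointwise inclusion, and $\top$ is the largest one. The
semantics of types is the unique solution of
\begin{align*}
\T{\alpha}_\theta&=\theta(\alpha),\\
\T{f(\tau_1,\dots,\tau_m)}_\theta&=\{f(t_1,\dots,t_m)\mid
   t_i\in\T{\tau_i}_\theta\text{ for all }i\},\\
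\T{\tau_1+\dots+\tau_m}_\theta&=\T{\tau_1}_\theta\cup\dots\cup\T{\tau_m}_\theta .
\end{align*}
It is monotone in $\theta$. It is also \emph{local}: whether
$t\in\T{\tau}_\theta$ depends only on which subterms of $t$ belong to the sets
$\theta(\alpha)$. Every finite set of terms is described by a ground type. Hence,
in the definitions below, quantifying over all valuations is the same as
quantifying over all instantiations by ground types, as is done in \cite{BFC19}.

\begin{defn}[Predicate Types]\label{df:pred}
A \emph{predicate type} has the form $\forall\bar\alpha.\,\tau\leadsto\tau'$,
where $\bar\alpha$ lists all its type variables. Its semantics
$\PP{\forall\bar\alpha.\,\tau\leadsto\tau'}$ is the set of functions $g$ on
$\Val^n$ such that, for every $\theta$ and every
$\bar v\in\Val^n\cap\T{\tau}_\theta$,
\[
g(\bar v)\neq\wrong\qquad\text{and}\qquad
g(\bar v)=\true\implies\bar v\in\T{\tau'}_\theta .
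\]
\end{defn}

The type $\tau\to\mathit{bool}$ of \cite{BFC19} is the special case
$\tau\leadsto\any$.

\subsection{Semantic Typing}

Let $\Delta$ be a finite set of \emph{declarations}
$p:\forall\bar\alpha.\,\tau\leadsto\tau'$, possibly with several for one
predicate. We write $I\models\Delta$ if each $I(p)$ has all the types declared for
$p$. Definition~\ref{df:pred} constrains each $I(p)(\bar v)$ separately, and we
call a truth value \emph{allowed} at $p(\bar v)$ if it satisfies these
constraints. The value $\false$ is always allowed.

A \emph{context} $\Gamma$ is a finite set of assumptions $t:\tau$, where $t$ is a
term. We write $\sigma,\theta\models\Gamma$ if $t\sigma\in\T{\tau}_\theta$ for all
of them.

\begin{defn}[Semantic Typing]
The judgement $\Delta;\Gamma\models G\Rightarrow\Gamma'$ holds if, whenever
$I\models\Delta$ and $\sigma,\theta\models\Gamma$,
\[
\sem{G}_{I,\sigma}\neq\wrong\qquad\text{and}\qquad
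\sem{G}_{I,\sigma}=\true\implies\sigma,\theta\models\Gamma' .
\]
\end{defn}

A \emph{program} is a finite set of clauses $p(\bar t)\If G$. In \cite{BFC19} each
alternative of a predicate has its own context. Accordingly, each clause carries a
context $\Gamma_0$ of ground types, which delimits the states it is meant for. We
assume that $\Gamma_0$ contains $t_i:\Val$ for each argument $t_i$ of the head,
and we do not mention $\Gamma_0$ when it contains nothing else.

\begin{defn}[Well-Typed Programs]
A program is \emph{well-typed} for $\Delta$ if
\[
\Delta;\ \Gamma_0\cup\{\bar t:\tau\}\models G\Rightarrow\{\bar t:\tau'\}
\]
for each clause $p(\bar t)\If G$, with context $\Gamma_0$, and each declaration
$p:\forall\bar\alpha.\,\tau\leadsto\tau'$ in $\Delta$.
\end{defn}

Let $T_P(I)(p)(\bar v)$ be the weak Kleene disjunction of $\sem{G}_{I,\sigma}$
over all clauses $p(\bar t)\If G$ of $P$ and all states $\sigma$ that satisfy the
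context of the clause and $\bar t\sigma=\bar v$. This is the supremum in the order
$\false<\true<\wrong$. The next lemma says that well-typing is exactly the
condition for $\Delta$ to be an invariant of the program.

\begin{lemma}[Invariance]\label{lm:inv}
$P$ is well-typed for $\Delta$ if and only if $I\models\Delta$ implies
$T_P(I)\models\Delta$ for all $I$. If $P$ is well-typed and has no negation, then
$T_P$ has a least fixed point, and it satisfies $\Delta$.
\end{lemma}

\section{Type Checking}

The input of our decision problems consists of $\Sigma$, the domains, and either a
judgement or a program with its declarations. We first identify the call types
that we can handle.

\begin{defn}[Separated Types]
A type is \emph{separated} if, in every sum $\tau_1+\dots+\tau_m$ reachable from
it, $\T{\tau_i}_\top\cap\T{\tau_j}_\top=\emptyset$ whenever $i\neq j$ and neither
$\tau_i$ nor $\tau_j$ is ground. It is \emph{discriminative} if the summands of
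every reachable sum are constructor types with distinct symbols.
\end{defn}

\begin{example}
All ground types and all discriminative types are separated. So are $\alpha+[\,]$
and $f(\alpha,a)+f(\beta,b)$. The types $\alpha+\beta$ and $\some(\alpha)$ are
not.
\end{example}

Let $\tau$ be separated and $t\in\T{\tau}_\top$. The \emph{trace} of $(t,\tau)$ is
the least set of pairs that contains $(t,\tau)$ and is closed under the following
\emph{successors}.
\begin{itemize}
\item The successors of $(f(t_1,\dots,t_m),f(\rho_1,\dots,\rho_m))$ are the pairs
$(t_i,\rho_i)$.
\item The pair $(s,\rho_1+\dots+\rho_m)$ has no successor if $s$ belongs to a
ground summand. Otherwise its successor is the pair $(s,\rho_i)$ with
$s\in\T{\rho_i}_\top$.
\end{itemize}
Let $\theta_{t,\tau}(\alpha)$ be the set of terms $s$ such that $(s,\alpha)$ is in
the trace. If $t\notin\T{\tau}_\top$, we take the trace to be empty.

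\begin{lemma}[Least Instance]\label{lm:least}
If $\tau$ is separated and $t\in\T{\tau}_\top$, then $t\in\T{\tau}_\theta$ if and
only if $\theta_{t,\tau}\subseteq\theta$. Consequently, if all call types of $p$
are separated, then:
\begin{enumerate}
\item $\wrong$ is allowed at $p(\bar v)$ if and only if
$\bar v\notin\T{\tau}_\top$ for every call type $\tau$ of $p$;
\item $\true$ is allowed at $p(\bar v)$ if and only if, for every declaration
$p:\forall\bar\alpha.\,\tau\leadsto\tau'$ with $\bar v\in\T{\tau}_\top$, we have
$\bar v\in\T{\tau'}_{\theta_{\bar v,\tau}}$.
\end{enumerate}
\end{lemma}

To look for a counterexample to a judgement, we label each of its subterms with
the types it has and with the traces that visit it. Membership in a type can be
checked at the children of a subterm. Membership in a trace may have to be
justified by a parent. This leads to the following problem.

\begin{defn}[Demand Systems]
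A \emph{demand system} consists of a finite set $L$ of \emph{labels}, a subset $U$
of \emph{unique} labels, a set of \emph{rules} $\ell\to f(\ell_1,\dots,\ell_m)$,
and, for each label, at most $d$ \emph{demands}. A demand is a subset of
$L\times\{1,\dots,k\}$, where $k\geq1$ bounds the arities in $\Sigma$.

A \emph{graph} is a finite, linearly ordered set of nodes. Each node $x$ carries a
rule $\ell\to f(\ell_1,\dots,\ell_m)$, which gives it the label $\ell$ and the
symbol $f$. It has edges $(x,1),\dots,(x,m)$, and $(x,i)$ enters a smaller node
with label $\ell_i$, the $i$-th \emph{child} of $x$. This edge \emph{meets} the
demands that contain $(\ell,i)$. A graph is a \emph{solution} if:
\begin{itemize}
\item[(S1)] for each node, every demand of its label is met by an edge entering
it;
\item[(S2)] every unique label occurs exactly once;
\item[(S3)] no two nodes have the same symbol and the same sequence of children.
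\end{itemize}
\end{defn}

By (S3) and induction on the order, distinct nodes of a solution unfold to
distinct terms. A solution is thus a finite set of labelled terms, closed under
subterms.

\begin{lemma}[Reduction]\label{lm:red}
Consider an input $\Delta;\Gamma\models G\Rightarrow\Gamma'$ of size $n$ in which
the predicates called in $G$ have only separated call types. In time
$2^{\poly(n)}$ one can list demand systems over $\Sigma$, with $k,d\leq\poly(n)$,
such that the judgement fails if and only if one of them has a solution.
\end{lemma}

We would like to build a solution from its largest node downwards, keeping only a
count of the edges that still lack a target. The obstacle is (S3), which compares
all pairs of nodes. The next two lemmas overcome it. Put
\[
K=2(k+1)(d+1).
\]
A \emph{partial graph} is defined like a graph, except that some edges may be
\emph{dangling}, that is, have no target. A node is \emph{complete} if none of its
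edges dangles.

\begin{lemma}[Repair]\label{lm:repair}
Suppose that a partial graph satisfies (S1) and (S2), and that its complete nodes
satisfy (S3). Suppose that it has a set $N$ of nodes such that:
\begin{itemize}
\item[(a)] fewer than $K$ edges enter each node outside $N$;
\item[(b)] every incomplete node has a child outside $N$;
\item[(c)] for every dangling edge $(x,i)$, at least $K$ nodes of $N$ are smaller
than $x$ and have the label required for the $i$-th child of $x$.
\end{itemize}
Then the dangling edges can be given targets so as to obtain a solution.
\end{lemma}

\begin{lemma}[Normal Form]\label{lm:hubs}
If a demand system has a solution, then it has a solution with a set $N$ of at
most $2K|L|$ nodes such that $N$ contains the $K$ smallest nodes of each label
(all of them, if there are fewer), and fewer than $K$ edges enter each node
outside $N$.
\end{lemma}

The nodes of $N$ can be tracked in a finite control, and at the other nodes (S3)
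can be certified by a colouring. Surplus edges need not be accounted for, because
Lemma~\ref{lm:repair} disposes of them. What remains is a coverability question
for a vector addition system with exponentially many counters.

\begin{lemma}[Solving Demand Systems]\label{lm:solve}
For demand systems with $|L|\leq2^{\poly(n)}$ and $|\Sigma|,k,d\leq\poly(n)$, the
existence of a solution is decidable in space $2^{2^{\poly(n)}}$.
\end{lemma}

We can now state the main result.

\begin{theorem}[Decidability]\label{th:upper}
The relation $\Delta;\Gamma\models G\Rightarrow\Gamma'$ is decidable in 2EXPSPACE,
provided that the predicates called in $G$ have only separated call types. The
same bound holds for well-typing of programs, provided that the predicates called
in clause bodies have only separated call types.
\end{theorem}

Taking $G=p(\bar X)$, we can in particular decide the semantic subtyping relation
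$\PP{\pi_1}\cap\dots\cap\PP{\pi_m}\subseteq\PP{\pi}$ between predicate types, if
$\pi_1,\dots,\pi_m$ have separated call types.

The counters in our algorithm cannot be avoided, since one polymorphic declaration
can check the run of a Petri net.

\begin{theorem}[Hardness]\label{th:lower}
Well-typing is 2EXPSPACE-hard for programs with one clause over the Herbrand
domain, even if all types are discriminative, only one declaration is polymorphic,
and it has only one type variable. Hence both problems of Theorem~\ref{th:upper}
are 2EXPSPACE-complete.
\end{theorem}

By the space hierarchy theorem, no type system that can be checked in exponential
space is both sound and complete for semantic typing with polymorphic
discriminative types. Finally, the hypothesis of Theorem~\ref{th:upper} cannot be
dropped.

\begin{theorem}[Undecidability]\label{th:undec}
With unrestricted types, well-typing is $\Pi^0_1$-complete. This holds for one
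clause with one call, over the Herbrand domain, where only the declaration of the
called predicate is polymorphic, and under either one of the following
restrictions:
\begin{itemize}
\item[(i)] that declaration has one type variable;
\item[(ii)] its call type is $\lst(\alpha+\beta)\times\any$.
\end{itemize}
\end{theorem}

\section{Conclusion}

Semantic typing of polymorphic logic programs can be decided exactly when call
types are separated and there are finitely many regular domains. Type parameters
raise the cost of exact directional type checking from EXPTIME to 2EXPSPACE, and
overlapping polymorphic summands in call types make it undecidable.

Our results concern the checking of given declarations. We have not addressed
their inference. Nor have we treated semantics with infinitely many domains, such
as one domain of lists for each domain of elements \cite{BFC24}.

\begin{thebibliography}{99}\small

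\bibitem{AL} A. Aiken and T. K. Lakshman (1994): Directional type checking of
logic programs. SAS, LNCS 864.

\bibitem{BFC19} J. Barbosa, M. Florido and V. Santos Costa (2019): A three-valued
semantics for typed logic programming. ICLP. arXiv:1909.08232.

\bibitem{BFC21} J. Barbosa, M. Florido and V. Santos Costa (2021): Data type
inference for logic programming. arXiv:2108.06562.

\bibitem{BFC22} J. Barbosa, M. Florido and V. Santos Costa (2022): Typed
SLD-resolution: dynamic typing for logic programming. arXiv:2208.00192.

\bibitem{BFC24} J. Barbosa, M. Florido and V. Santos Costa (2024): Regular typed
unification. arXiv:2404.16406.

\bibitem{BCGJV} L. Bargu\~n\'o, C. Creus, G. Godoy, F. Jacquemard and C. Vacher
(2013): Decidable classes of tree automata mixing local and global constraints
modulo flat theories. Logical Methods in Computer Science 9(2).

\bibitem{BMTZ} P. Baumann, R. Majumdar, R. S. Thinniyam and G. Zetzsche (2020):
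The complexity of bounded context switching with dynamic thread creation. ICALP.
arXiv:2011.05825.

\bibitem{BD} J. Blum and F. Drewes (2019): Language theoretic properties of
regular DAG languages. Information and Computation 265.

\bibitem{BDMSS} M. Boja\'nczyk, C. David, A. Muscholl, T. Schwentick and
L. Segoufin (2011): Two-variable logic on data words. ACM Transactions on
Computational Logic 12(4).

\bibitem{CX} G. Castagna and Z. Xu (2011): Set-theoretic foundation of parametric
polymorphism and subtyping. ICFP.

\bibitem{Ch99} W. Charatonik (1999): Automata on DAG representations of finite
trees. Technical report, Max-Planck-Institut f\"ur Informatik.

\bibitem{Ch00} W. Charatonik (2000): Directional type checking for logic programs:
beyond discriminative types. ESOP.

\bibitem{CP10} W. Charatonik and L. Pacholski (2010): Set constraints with
projections. Journal of the ACM 57(4).

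\bibitem{CP98} W. Charatonik and A. Podelski (1998): Directional type inference
for logic programs. SAS.

\bibitem{DFP} S. Demri, D. Figueira and M. Praveen (2013): Reasoning about data
repetitions with counter systems. LICS.

\bibitem{DMP} W. Drabent, J. Ma{\l}uszy\'nski and P. Pietrzak (2002): Using
parametric set constraints for locating errors in CLP programs. Theory and
Practice of Logic Programming 2. arXiv:cs/0202010.

\bibitem{HU} J. E. Hopcroft and J. D. Ullman (1979): Introduction to Automata
Theory, Languages, and Computation. Addison-Wesley.

\bibitem{HFC} H. Hosoya, A. Frisch and G. Castagna (2005): Parametric polymorphism
for XML. POPL.

\bibitem{Milner} R. Milner (1978): A theory of type polymorphism in programming.
Journal of Computer and System Sciences 17(3).

\bibitem{MO} A. Mycroft and R. A. O'Keefe (1984): A polymorphic type system for
Prolog. Artificial Intelligence 23(3).

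\bibitem{Rackoff} C. Rackoff (1978): The covering and boundedness problems for
vector addition systems. Theoretical Computer Science 6.

\bibitem{RT} P. Rychlikowski and T. Truderung (2001): Polymorphic directional
types for logic programming. PPDP.

\end{thebibliography}

\newpage
\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lm:inv} (Invariance)]
Fix a declaration $p:\forall\bar\alpha.\,\tau\leadsto\tau'$, a valuation $\theta$
and a tuple of values $\bar v\in\T{\tau}_\theta$. Definition~\ref{df:pred} asks
that $T_P(I)(p)(\bar v)$ be at most $\true$ if $\bar v\in\T{\tau'}_\theta$, and at
most $\false$ otherwise. A supremum obeys such a bound exactly when all the values
$\sem{G}_{I,\sigma}$ in it do. Quantifying over all these data and all
$I\models\Delta$ gives the definition of well-typing.

The connectives $\wedge$, $\vee$ and $\rhd$ are monotone for
$\false<\true<\wrong$. Without negation, $T_P$ is therefore monotone, and its
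least fixed point is reached by transfinite iteration from the interpretation that
is $\false$ everywhere. That interpretation satisfies $\Delta$. Successor stages
preserve $\Delta$ by the first part. Limit stages preserve it because, at each
argument, the supremum is attained at an earlier stage.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:least} (Least Instance)]
Every pair $(s,\rho)$ of the trace has $s\in\T{\rho}_\top$. Say that the pair
\emph{holds} if $s\in\T{\rho}_\theta$. If $\rho$ is not a variable, then the pair
holds exactly when all its successors hold. This is clear for a constructor type,
and for a sum with a ground summand containing $s$. For any other sum, separation
gives exactly one summand that contains $s$ under $\top$, and by monotonicity no
other summand can contain $s$ under $\theta$.

There is no infinite chain of successors, because every cycle of types passes
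through a constructor. So $(t,\tau)$ holds exactly when all pairs $(s,\alpha)$ of
the trace hold, that is, when $\theta_{t,\tau}\subseteq\theta$. Items 1 and 2 now
follow from Definition~\ref{df:pred} and monotonicity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:red} (Reduction)]
Let $Q$ be the set of all type nodes in the input, including those for the
domains. Let $S$ be the set of all subterms of terms in $G$, $\Gamma$ and
$\Gamma'$, including the argument tuples of calls. A \emph{use} $c$ consists of a
call $p(s_c)$ in $G$ and a declaration
$p:\forall\bar\alpha.\,\tau_c\leadsto\tau'_c$. Let $J$ consist of the uses and two
further indices, $0$ and $\top$.

\emph{Profiles.} Let $\sigma$ be a ground substitution and $\theta_0$ a valuation.
Put $\theta_\top=\top$ and $\theta_c=\theta_{s_c\sigma,\tau_c}$. The
\emph{profile} of a ground term $t$ consists of the sets
\begin{align*}
E&=\{s\in S\mid s\sigma=t\},\\
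A_j&=\{\rho\in Q\mid t\in\T{\rho}_{\theta_j}\} &&\text{for }j\in J,\\
R_c&=\{\rho\in Q\mid (t,\rho)\text{ is in the trace of }(s_c\sigma,\tau_c)\}
&&\text{for each use }c.
\end{align*}
There are $2^{\poly(n)}$ tuples of sets of this format. A family
$(\ell_s)_{s\in S}$ of such tuples is \emph{realized} if, for some $\sigma$ and
$\theta_0$, each $\ell_s$ is the profile of $s\sigma$.

The profiles of the terms $s\sigma$ tell us which of these terms are equal, in
which domains they lie, and whether $\sigma,\theta_0$ satisfy $\Gamma$ and
$\Gamma'$. By Lemma~\ref{lm:least}, they also tell us which truth values are
allowed at each call. Call a family \emph{refuting} if, according to this
information:
\begin{itemize}
\item the variables denote values and $\Gamma$ is satisfied; and
\item allowed truth values can be chosen for the calls whose arguments are values,
with equal choices for equal calls, so that $G$ is $\wrong$, or $G$ is $\true$ and
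$\Gamma'$ is not satisfied.
\end{itemize}
This can be tested in exponential time. Any such choice extends to an
interpretation satisfying $\Delta$, by taking $\false$ elsewhere. So the judgement
fails if and only if some refuting family is realized. It remains to build, for
each family, a demand system that is solvable exactly when the family is realized.

\emph{The system.} In a tuple $(E,(A_j),(R_c))$, call $\rho\in A_\top$
\emph{locally justified for $c$} in two cases: if $\rho=\tau_c$ and $s_c\in E$, or
if $\rho$ is a summand of a sum in $R_c$ that has no ground summand in $A_\top$.
The labels are the tuples that satisfy the following conditions, for all $j$ and
$c$.
\begin{itemize}
\item[(L1)] A sum is in $A_j$ exactly when one of its summands is. Every type
variable of $Q$ is in $A_\top$, and it is in $A_c$ exactly when it is in $R_c$.
\item[(L2)] $R_c\subseteq A_\top$, and $R_c$ contains every type that is locally
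justified for $c$.
\item[(L3)] $E$ is empty, or the tuple is one of the $\ell_s$.
\end{itemize}
We discard the family unless every $\ell_s$ is a label and
$s\in E(\ell_{s'})\iff\ell_s=\ell_{s'}$ for all $s,s'\in S$. A realized family is
never discarded. The unique labels are the $\ell_s$. We take
$\ell\to f(\ell_1,\dots,\ell_m)$ as a rule if the following conditions hold.
\begin{itemize}
\item[(R1)] A constructor type of $Q$ is in $A_j(\ell)$ exactly when it has the
form $f(\rho_1,\dots,\rho_m)$ with $\rho_i\in A_j(\ell_i)$ for all $i$.
\item[(R2)] If $f(\rho_1,\dots,\rho_m)\in R_c(\ell)$, then $\rho_i\in R_c(\ell_i)$
for all $i$.
\item[(R3)] Every non-variable term in $E(\ell)$ has the form $f(s_1,\dots,s_m)$
with $s_i\in E(\ell_i)$ for all $i$.
\end{itemize}
For each use $c$ and each $\rho\in R_c(\ell)$ that is not locally justified for
$c$, the label $\ell$ has the demand
\[
\{(\ell',i)\mid R_c(\ell')\text{ contains a constructor type whose $i$-th
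argument is }\rho\}.
\]
The system has the required size.

\emph{Correctness.} Suppose that $\sigma,\theta_0$ realize the family. Take the
subterms of the terms $s\sigma$, ordered compatibly with size and labelled by their
profiles. By the definitions of $\mathbf T$ and of traces, they form a solution.

Conversely, take a solution and identify its nodes with terms. Let $X\sigma$ be
the node with label $\ell_X$. The only label whose set $E$ contains $s$ is
$\ell_s$. So (R3) and induction on $s$ show that $s\sigma$ is the node with label
$\ell_s$, and the sets $E$ are correct.

For $j\in J$, let $\eta_j(\alpha)$ be the set of nodes whose label has
$\alpha\in A_j$. By (L1), (R1) and induction, first on terms and then on the
nesting of sums, the set $A_j$ at a node $t$ is
$\{\rho\in Q\mid t\in\T{\rho}_{\eta_j}\}$. By locality, $A_\top$ is correct. The
set $A_0$ is correct for $\theta_0=\eta_0$.

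Let $Y_c$ be the set of pairs $(t,\rho)$ with $\rho\in R_c$ at the node $t$. By
(L2) and (R2), $Y_c$ contains the trace of $(s_c\sigma,\tau_c)$. By local
justification and (S1), each pair in $Y_c$ is the initial pair of this trace or a
successor of a pair in $Y_c$. As $Y_c$ is finite and the successor relation has no
cycles, $Y_c$ equals the trace. Hence $R_c$ is correct. By (L1) we get
$\eta_c=\theta_c$, so $A_c$ is correct too, and the family is realized.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:repair} (Repair)]
We complete the incomplete nodes one at a time, choosing all new targets in $N$.
This preserves (a). Let $x$ be incomplete, with $j$-th child $y\notin N$. By (c),
there are at least $K$ ways to complete $x$. A complete node whose children agree
with one of these completions has $y$ as its $j$-th child, and by (a) there are
fewer than $K$ such nodes. So some completion preserves (S3). Conditions (S1) and
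(S2) are unaffected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:hubs} (Normal Form)]
In a solution, let $B$ consist of the $K$ smallest nodes of each label, so that
$|B|\leq K|L|$. Choose a set of \emph{paying} edges which suffices for (S1) and
has at most $d$ edges entering each node. Among all solutions with such a choice,
take one with the fewest nodes. Subject to this, let it have the fewest non-paying
edges entering nodes outside $B$.

Let $H$ be the set of nodes outside $B$ that are entered by at least $K$ edges.
Put $N=B\cup H$, and call the nodes outside $N$ \emph{light}. We only have to
bound $|N|$.

\emph{Claim 1: if $x$ has a light child, then every edge from $x$ into $H$ is
paying.}
Suppose that $(x,i)$ is non-paying and enters $z\in H$, and that $(x,j)$ enters a
light node $y$. As $z\notin B$, there are $K$ nodes in $B$ that are smaller than
$z$ and have its label. Fewer than $K$ nodes have $y$ as their $j$-th child. So we
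can redirect $(x,i)$ to one of those $K$ nodes without violating (S3). The result
is a solution with the same nodes, the same set $B$ and the same paying edges.
This contradicts the second minimality condition.

\emph{Claim 2: at most $(d+1)|N|$ nodes have no light child.}
Let $M$ consist of $N$ and the sources of the paying edges into $N$, so that
$|M|\leq(d+1)|N|$. From each node of $M$, follow one path, moving to a light child
for as long as there is one. Let $W$ be the least set that contains the nodes on
these paths and contains the source of every paying edge into one of its members.
A node of $W$ that is on no path is not in $M$, so it is the source of an edge
into a light node of $W$. Hence every node of $W$ is of one of two kinds:
\begin{itemize}
\item it is the last node of one of the paths, and all its children lie in
$N\subseteq W$; or
\item it has a light child in $W$.
\end{itemize}
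Delete the nodes outside $W$, leaving the edges that entered them dangling. We
check the hypotheses of Lemma~\ref{lm:repair}. Condition (S1) holds by the closure
of $W$, and (S2) holds because $B\subseteq W$. Conditions (S3) and (a) are
inherited. Condition (b) holds because an incomplete node is of the second kind.
Condition (c) holds because the former target of a dangling edge was outside $B$.
So there is a solution with node set $W$, and by minimality no node was deleted.
Every node without a light child is therefore the last node of one of the $|M|$
paths. This proves the claim.

Now count the edges entering $H$. By Claim 1, at most $d|H|$ of them come from
nodes with a light child. By Claim 2, at most $k(d+1)|N|$ come from other nodes.
Thus
\[
K|H|\ \leq\ d|H|+k(d+1)|N|\ \leq\ (k+1)(d+1)|N|\ =\ K|N|/2 .
\]
So $|H|\leq|N|/2$, and $|N|\leq2|B|\leq2K|L|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:solve} (Solving Demand Systems)]
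Guess a set $N$ of at most $2K|L|$ labelled \emph{names}, in which every unique
label occurs exactly once. We use three further notions.
\begin{itemize}
\item A \emph{tag} is a name, or a pair of a label in $L\setminus U$ and one of
$(kK)^2$ colours. In both cases it has a label.
\item A \emph{shape} is an expression $f(a_1,\dots,a_m)$ in which the $a_i$ are
tags.
\item A \emph{port} is a triple $(\ell,\varphi,i)$, where $\ell$ is a label and
$\varphi$ is a shape whose $i$-th tag is not a name. That tag is the \emph{target}
of the port.
\end{itemize}

\emph{The machine.} We define a counter machine without zero tests. It handles
\emph{tokens}, each of which has a port and is either \emph{firm} or \emph{loose}.
For each port, a counter holds the number of loose tokens. The control state holds
the multiset of firm tokens, the set of names already created, a set of used
shapes, and, for each name, the set of its demands that are marked as met.
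Initially all of these are empty.

A step chooses a tag $a$, with label $\ell$, and a shape
$\varphi=f(a_1,\dots,a_m)$, with labels $\ell_1,\dots,\ell_m$, such that
$\ell\to f(\ell_1,\dots,\ell_m)$ is a rule. It then does the following, in order.
\begin{enumerate}
\item If $a$ is a name, it must not yet be created, and it becomes created.
Otherwise the step removes fewer than $K$ tokens, whose ports
$(\ell',\varphi',i)$ all have target $a$. Their pairs $(\varphi',i)$ must be
pairwise different, and each demand of $\ell$ must contain one of their pairs
$(\ell',i)$.
\item Each $a_i$ that is a name must not yet be created. For each other $a_i$, at
least $K$ names with label $\ell_i$ must not yet be created.
\item If all the $a_i$ are names, then $\varphi$ must be unused, and it becomes
used.
\item For each $a_i$ that is a name, the step marks those unmarked demands of
$a_i$ that contain $(\ell,i)$.
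\item For each $a_i$ that is not a name, the step adds a token with port
$(\ell,\varphi,i)$. Call the step \emph{anchored} if $a$ is a name, or a firm
token was removed, or a demand was marked. If the step is anchored and adds any
tokens, exactly one of them is firm. All other new tokens are loose.
\end{enumerate}
A control state is accepting if all names are created, all their demands are
marked, and there is no firm token. The counters may have any values. The number
of firm tokens grows by at most one in a step, and only in a step that creates a
name or marks a demand. So it never exceeds $(d+1)|N|$, and the control is finite.

\emph{A solution gives an accepting run.} Take a solution and a set $N$ as in
Lemma~\ref{lm:hubs}, and use the nodes of $N$ as names. Say that two distinct
unnamed nodes \emph{conflict} if they are children of nodes $x$ and $x'$,
respectively, which have a common unnamed child. An unnamed node has fewer than
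$K$ parents, and every node has at most $k$ children. So each unnamed node
conflicts with fewer than $(kK)^2$ others, and we can colour the unnamed nodes so
that conflicting nodes get different colours. Each node now has a tag, and a shape
formed from its symbol and the tags of its children.

Two distinct nodes with a common unnamed child have different shapes. Indeed, if
their symbols agree, then by (S3) they have different children at some position.
Either one of these children is named, or the two conflict. In both cases their
tags differ.

Perform one step for each node, in decreasing order. The tokens stand for the
edges into unnamed nodes, and the step for an unnamed node removes the tokens of
all edges entering it. Item 1 holds by the previous paragraph, by (S1), and by the
bound on entering edges. Item 2 holds because children are smaller than their
parents, and every unnamed node has $K$ smaller named nodes with its label. Item 3
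holds by (S3). At the end no token is left, and by (S1) all demands of names are
marked.

\emph{An accepting run gives a solution.} Make one node for each step, with later
steps giving smaller nodes. If the $i$-th tag in the shape of $x$ is a name, then
$(x,i)$ enters the node with that name. Otherwise $(x,i)$ corresponds to a token.
It enters the node whose step removes this token, and dangles if there is none.
(Among tokens with the same port and status, choose arbitrarily which one is
removed.) This is a partial graph.

By induction on the order, call a node \emph{supported} if its shape contains only
names, or if it has an unnamed supported child. Every node made by an anchored
step is supported. To see this, suppose that its shape contains a tag that is not
a name. Then it added a firm token. A later step removed that token, so this later
step was anchored and made an unnamed child. The child is supported by induction.

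Delete the unsupported nodes, leaving the edges that entered them dangling. All
named nodes remain. We check the hypotheses of Lemma~\ref{lm:repair} for the set
of named nodes.
\begin{itemize}
\item (S1) holds at named nodes, because the steps that marked their demands are
anchored. It holds at unnamed nodes by item 1, because all parents of an unnamed
supported node are supported.
\item (S2) holds by the choice of names and tags.
\item Two distinct complete nodes with the same symbol and children would have the
same shape. If this shape contains only names, item 3 is violated. Otherwise a
common unnamed child removed two tokens with the same pair $(\varphi,i)$, and item
1 is violated. So (S3) holds for complete nodes.
\item Condition (a) follows from item 1, and (c) from item 2. The shape of an
incomplete node contains a tag that is not a name. Being supported, the node has
an unnamed child that remains, which gives (b).
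\end{itemize}
So the demand system has a solution.

\emph{Complexity.} There are $2^{\poly(n)}$ tags. As $k\leq\poly(n)$, there are
also $2^{\poly(n)}$ shapes and ports. Split each step into a transition that
removes tokens and one that adds tokens. We obtain a vector addition system with
$D\leq2^{\poly(n)}$ counters and $q\leq2^{2^{\poly(n)}}$ control states, in which
a transition changes each counter by at most one.

If an accepting control state is reachable, then it is reachable by a run with at
most $(2q)^{(D+1)!}$ configurations. We recall Rackoff's argument \cite{Rackoff}.
Put $b_0=q$ and $b_i=q\,b_{i-1}^{\,i}+b_{i-1}$. We claim that, when all but $i$ of
the counters are ignored, every configuration that has an accepting run has one
with at most $b_i$ configurations. This is clear for $i=0$. For $i>0$, take a run
without repetitions. It has at most $q\,b_{i-1}^{\,i}$ configurations before some
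counter is at least $b_{i-1}$. From that point on, use a run with at most
$b_{i-1}$ configurations that ignores this counter. It is too short to make the
counter negative. This proves the claim, and $b_i\leq(2q)^{(i+1)!}$ follows by
induction.

The counter values along such a run have $2^{2^{\poly(n)}}$ bits. We guess $N$ and
then guess the run, one step at a time. Savitch's theorem gives the stated
deterministic bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper} (Decidability)]
Apply Lemma~\ref{lm:solve} to each demand system listed by Lemma~\ref{lm:red},
reusing space. Well-typing of a program is a conjunction of polynomially many
judgements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} (Hardness)]
A \emph{transducer-defined Petri net} is given by an alphabet $\Lambda$, two words
$w_{\mathrm{init}},w_{\mathrm{fin}}\in\Lambda^n$, and three nondeterministic
finite automata that read tuples of words synchronously, letter by letter. Its
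places are the words in $\Lambda^n$. Its transitions are:
\begin{itemize}
\item a \emph{move} from $w$ to $w'$, for each $(w,w')$ accepted by the first
automaton;
\item a \emph{fork} from $w$ to $w'$ and $w''$, for each $(w,w',w'')$ accepted by
the second;
\item a \emph{join} from $w$ and $w'$ to $w''$, for each $(w,w',w'')$ accepted by
the third.
\end{itemize}
A transition takes a token from each input place and puts one on each output
place. It is 2EXPSPACE-hard to decide whether, starting from one token on
$w_{\mathrm{init}}$, the net can reach a marking with a token on
$w_{\mathrm{fin}}$ \cite{BMTZ}. We reduce this problem, with $n\geq1$, to the
failure of well-typing. This suffices because 2EXPSPACE is closed under
complement.

\emph{Logs.} The signature has a constant $\End$, a unary symbol $\Get$, a binary
symbol $\Put$, and a set $F$ of further unary symbols. The set $F$ is the disjoint
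union of $\Lambda$ and the sets of edges of the three automata. The \emph{spine}
of a term is the path that always follows the first argument. The second argument
of a $\Put$ on the spine is its \emph{side}. We write spines as words, with
$\Put[w]$ standing for a $\Put$ whose side begins with $w\in\Lambda^n$. A
\emph{log} is a term whose spine has the form
\[
\Put[w_{\mathrm{init}}]\ B_1\cdots B_r\ \Get\,w_{\mathrm{fin}}\ \End
\qquad(r\geq0),
\]
where each block $B_i$ has one of the forms
\[
\pi\ \Get\,w\ \Put[w'],\qquad
\pi\ \Get\,w\ \Put[w']\ \Put[w''],\qquad
\pi\ \Get\,w\ \Get\,w'\ \Put[w''] .
\]
Here $\pi$ lists the $n$ edges of an accepting run, on the words of the block, of
the automaton for moves, forks or joins, respectively.

The set of logs is the intersection of ground discriminative types
$\rho_0,\dots,\rho_n$ of polynomial size. The type $\rho_0$ checks the format, the
words $w_{\mathrm{init}}$ and $w_{\mathrm{fin}}$, and that each $\pi$ is an
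accepting path. For $j\geq1$, the type $\rho_j$ remembers the $j$-th edge of the
current $\pi$ and compares it with the $j$-th letter of each word in the block.
Each check is deterministic from the root downwards, and needs only to store one
edge and a position in the current block.

\emph{The program.} Define the discriminative types
\begin{align*}
\In&=\End+\textstyle\sum_{a\in F}a(\In)+\Get(\In)+\Put(\In,\alpha),\\
\Out&=\End+\textstyle\sum_{a\in F}a(\Out)+\Get(\alpha)+\Put(\Out,\Out).
\end{align*}
The only clause is $h(X)\If r_0(X)\wedge\dots\wedge r_n(X)\wedge p(X)$, and the
declarations are
\[
r_j:\any\leadsto\rho_j,\qquad
p:\forall\alpha.\,\In\leadsto\Out,\qquad
h:\In[\any/\alpha]\leadsto\none .
\]
Every log has the call type of $h$. On a term of this type no call can be
$\wrong$, so $\rhd$ would serve as well as $\wedge$. For a log $t$, the least
instance $\theta=\theta_{t,\In}$ maps $\alpha$ to the set of sides of $t$. By
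Lemma~\ref{lm:least}, the program fails to be well-typed exactly when some log $t$
belongs to $\T{\Out}_\theta$.

\emph{From such a log to a run of the net.} Let $t=t_0,t_1,\dots$ be the subterms
on its spine. We show by induction that every $t_i$ belongs to $\T{\Out}_\theta$.
The step from $t_i$ to $t_{i+1}$ is immediate unless $t_i=\Get(t_{i+1})$. In that
case $t_{i+1}\in\theta(\alpha)$, so $t_{i+1}$ is the side of some $t_j$. Then
$t_j$ is larger than $t_{i+1}$ and differs from $t_i$, so $j<i$. Since
$t_j\in\T{\Out}_\theta$, its side $t_{i+1}$ belongs to $\T{\Out}_\theta$ as well.

This argument assigns to each $\Get$ on the spine an earlier $\Put$ whose side is
the argument of that $\Get$. The two therefore mention the same place. The
assignment is injective, since different subterms on the spine have different
sizes. Within a block every $\Get$ precedes every $\Put$, so the assigned $\Put$
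occurs before the block of the $\Get$. Hence the transitions of $B_1,\dots,B_r$
can be fired in order, and they leave a token on $w_{\mathrm{fin}}$.

\emph{From a run of the net to such a log.} Write down the spine that describes
the run, and match each $\Get$ with the $\Put$ that produced the token it takes.
Build the term from the bottom upwards. The side of a matched $\Put$ is the
argument of its $\Get$, which has already been built. The side of an unmatched
$\Put[w]$ is $w\,\End$. The result is a log $t$ in which the argument of every
$\Get$ on the spine is a side. Every side is a lower subterm of the spine or has
the form $w\,\End$. By induction from the bottom, every subterm on the spine,
including $t$, belongs to $\T{\Out}_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec} (Undecidability)]
By locality, it is decidable whether a truth value is allowed at $p(\bar v)$, and
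a counterexample to a judgement needs only a valuation by finite sets. So failure
of well-typing is recursively enumerable.

For hardness we use the modified Post correspondence problem, to which the halting
problem reduces \cite{HU}. We are given pairs $(u_1,v_1),\dots,(u_m,v_m)$ of
non-empty words over $\{a,b\}$. We ask whether
$u_{i_1}\cdots u_{i_r}=v_{i_1}\cdots v_{i_r}$ for some sequence with $i_1=1$.

Treat $a$, $b$ and $c$ as unary symbols, and let $e$ be a constant. Obtain
$\hat w$ from $w$ by inserting $c$ after each letter, and $\check w$ by inserting
$c$ before each letter. The sets
\[
\mathit{Fst}=\{\hat w\,e\mid w\in\{a,b\}^*\},\qquad
\mathit{Snd}=\{\check w\,c\,e\mid w\in\{a,b\}^*\}
\]
are regular and disjoint, and $c\,\hat u\,e=\check v\,c\,e$ exactly when $u=v$.
With binary symbols $g_0,\dots,g_m$, define the ground type
\[
\mathit{Item}=g_0(e,c\,e)+\textstyle\sum_{i\geq1}
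g_i(\hat u_i\,\mathit{Fst},\ \check v_i\,\mathit{Snd}).
\]
The first argument of every item is in $\mathit{Fst}$ and the second is in
$\mathit{Snd}$. For $i\geq1$, the \emph{premise} of an item
$g_i(\hat u_i\,x,\check v_i\,y)$ is $(x,y)$. A list of items is \emph{closed} if,
for each premise $(x,y)$ of one of its members, it has a member $g_j(x,y)$ for
some $j\geq0$.

Let $t=[\,g_1(X,c\,X)\mid Y\,]$. The correspondence problem has a solution if and
only if some closed list of items is an instance of $t$. Indeed, by induction on
size, each member of a closed list with symbol $g_i$, $i\geq1$, has arguments
$\hat u\,e$ and $\check v\,c\,e$, where $u$ and $v$ are the concatenations along
an index sequence beginning with $i$. Conversely, the suffixes of a solution give
a closed list. In both constructions below, we declare
$h:\lst(\mathit{Item})\leadsto\none$ and put
\[
\mathit{Has}=\some\big(\textstyle\sum_{j\geq0}g_j(\alpha,\alpha)\big).
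\]
If $x\in\mathit{Fst}$, $y\in\mathit{Snd}$ and $\theta(\alpha)=\{x,y\}$, then a
list of items is in $\T{\mathit{Has}}_\theta$ exactly when it has a member
$g_j(x,y)$. This uses the disjointness of $\mathit{Fst}$ and $\mathit{Snd}$.

\emph{(i)} Take the clause $h(t)\If p(t)$ and the declaration
\[
p:\forall\alpha.\ \some\big(\textstyle\sum_{i\geq1}
g_i(\hat u_i\,\alpha,\check v_i\,\alpha)\big)\leadsto\mathit{Has}.
\]
Let $l$ be a list of items that is an instance of $t$. Its first member shows that
$\wrong$ is not allowed at $p(l)$. The list $l$ has the call type under $\theta$
exactly when some premise has both components in $\theta(\alpha)$. So $\true$ is
allowed if $l$ is closed. Conversely, if $\true$ is allowed, then taking
$\theta(\alpha)=\{x,y\}$ for each premise $(x,y)$ shows that $l$ is closed. Hence
the program fails to be well-typed exactly when the correspondence problem has a
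solution.

\emph{(ii)} Take the clause $h(t)\If p(Z,t)$ and the declaration
\[
p:\forall\alpha\beta.\ \lst(\alpha+\beta)\times\any\ \leadsto\
\any\times\big(\mathit{Has}+\lst(\mathit{Miss})\big),
\]
where
\[
\mathit{Miss}=g_0(\any,\any)+\textstyle\sum_{i\geq1}
\big(g_i(\hat u_i\,\beta,\any)+g_i(\any,\check v_i\,\beta)\big).
\]
The context of the clause contains $Z:\lst(\any)$, so the call cannot be $\wrong$.
Let $l$ be as in (i). It belongs to $\T{\lst(\mathit{Miss})}_\theta$ exactly when
every premise has a component in $\theta(\beta)$.

Suppose that $\true$ is allowed at $p(z,l)$ for some list $z$, and let $(x,y)$ be
a premise. Take $\theta(\alpha)=\{x,y\}$, and let $\theta(\beta)$ be its
complement. Then $(z,l)$ has the call type and
$l\notin\T{\lst(\mathit{Miss})}_\theta$, so $l\in\T{\mathit{Has}}_\theta$. Thus
$l$ is closed.

Conversely, let $l$ be closed, and let $z$ list all components of its premises.
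Consider any $\theta$ with $z\in\T{\lst(\alpha+\beta)}_\theta$. If every premise
has a component in $\theta(\beta)$, then $l\in\T{\lst(\mathit{Miss})}_\theta$.
Otherwise some premise has both components in $\theta(\alpha)$, and closedness
gives $l\in\T{\mathit{Has}}_\theta$. So $\true$ is allowed at $p(z,l)$. Again, the
program fails to be well-typed exactly when the correspondence problem has a
solution.
\end{proof}

\end{document}
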